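# Optimality systems for elliptic variational-hemivariational inequalities without smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the optimality system of Peng and Kunisch for the control of an obstacle problem with a nonmonotone, locally Lipschitz perturbation and a nonsmooth cost. As in their work, the elliptic operator is linear, its coercivity dominates the nonmonotone part, and the obstacle problem has symmetric coefficients and square integrable data. Instead of smoothing the problem, we add a multiple of the energy gap of the state system to the cost. The adjoint state is then a limit of difference quotients of solutions to the original obstacle problem, and the complementarity conditions follow from one pointwise identity. The construction also gives the abstract optimality system for variational-hemivariational inequalities. We finally check that the multipliers produced by smoothing satisfy the same systems.

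*Keywords:* Hemivariational inequality, obstacle problem, optimality system, gap function

*AMS Subject Classifications (2020):* 49K20, 49J40, 49J52, 47J20

## 1. Introduction

First order conditions for the control of elliptic variational inequalities have a long history; see [2–4]. Peng and Kunisch [1] extended them to the following problem, denoted by (OP). Minimize

$$G(y,u)=g(y)+h(u) \tag{1.1}$$

over $(y,u)\in H_0^1(\Omega)\times U$, subject to

$$Ay+\overline\partial J(y)+\partial\varphi(y)\ni f+Bu. \tag{1.2}$$

Here $g$ and $J$ are locally Lipschitz, $h$ and $\varphi$ are convex, and $A$ is a linear operator whose coercivity dominates the nonmonotonicity of the Clarke gradient $\overline\partial J$. They obtain an abstract optimality system [1, Theorem 4.6] and then a complete one for a perturbed obstacle problem with symmetric $A$ and $L^2$ data [1, Theorem 5.4]. Their proof smooths all four functionals, shows convergence of the smoothed problems, applies a Lagrange multiplier theorem, and passes to the limit using uniform $H^2$ estimates.

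We derive the complete system without any of these steps. Suppose that $A$ is symmetric, and let $D(y,u)$ be the amount by which the energy of $y$ exceeds the minimal energy for the control $u$. Let $(y_n,u_n)$ minimize a localized version of $G+nD$, and let $v_n$ be the state of $u_n$. Then $y_n$ also solves (1.2), with the right-hand side shifted by $-w_n/n$ for some $w_n\in\overline\partial g(y_n)$. Subtracting the two state systems gives the adjoint equation for $p_n=n(v_n-y_n)$. Both states satisfy the obstacle conditions exactly, so complementarity reduces to the algebraic identity (5.9). The sign and orthogonality conditions, stated in [1] for $N\le3$, come out in every dimension.

We next comment on earlier work. The smoothing method and the localization of the cost go back to Barbu [3]; later developments include [5–8]. The closest precedents for our approach are [9] and Harder's thesis [10]. They derive stationarity systems for bilevel problems with differentiable data by relaxing a constraint on the lower level value function, and [10] includes the control of the obstacle problem. Our gap function is of the type introduced in [11, 12], and such functions are used as penalties in [13, 14]. For smooth energies, the description of the adjoint state as a difference quotient of two equilibria is known as equilibrium propagation [15]. Lemmas 5.1 and 5.2 are variants of classical estimates from [16] and [17], and we prove both. Our contribution is to combine these ideas into a direct proof for the nonsmooth problem, which needs no constraint qualification, capacity theory or differentiability of the solution map.

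Section 2 collects standard facts, and Section 3 introduces the gap. Section 4 gives the abstract optimality system (Theorem 4.2), and Section 5 gives the main result (Theorem 5.3). The statements in [1] also identify the multipliers as limits of particular smooth ones. This identification is recovered in Section 6, on which the other sections do not depend.

## 2. Preliminaries

The following facts can be found in [18, 19]. Let $X$ be a reflexive Banach space. For a locally Lipschitz $\phi:X\to\mathbb R$, the Clarke derivative $\phi^0(x;v)$ is upper semicontinuous in $(x,v)$, and $\overline\partial\phi(x)$ is the convex subdifferential of $\phi^0(x;\cdot)$ at $0$. The elements of $\overline\partial\phi(x)$ are bounded by the local Lipschitz constant. The graph of $\overline\partial\phi$ is sequentially closed in the strong-weak topology, and so is the graph of the subdifferential of a proper, convex, lower semicontinuous function. If $X=\mathbb R$, then $\overline\partial\phi(s)$ is the interval between the lower and upper limits of the slopes

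$$\frac{\phi(s_1)-\phi(s_2)}{s_1-s_2}\qquad(s_1,s_2\to s,\ s_1\ne s_2). \tag{2.1}$$

We also use the sum rule $\partial(\phi_1+\phi_2)=\partial\phi_1+\partial\phi_2$ for proper convex functions, one of which is finite and continuous.

**Lemma 2.1.** *Let $\phi_1$ be locally Lipschitz and $\phi_2$ proper and convex. If $x$ minimizes $\phi_1+\phi_2$, then $0\in\overline\partial\phi_1(x)+\partial\phi_2(x)$.*

*Proof.* Comparing $x$ with $x+t(x'-x)$ and letting $t\downarrow0$ gives $\phi_1^0(x;x'-x)+\phi_2(x')\ge\phi_2(x)$ for all $x'$. Apply the sum rule to the left-hand side at $x'=x$. □

**Lemma 2.2** (Lions–Stampacchia; see [20, Chapter I]). *Let $V$ be a Hilbert space and let $\mathcal A\in\mathcal L(V,V^*)$ satisfy $\langle\mathcal Av,v\rangle\ge\kappa\|v\|^2$ with $\kappa>0$. If $\Phi$ is proper, convex and lower semicontinuous, then $(\mathcal A+\partial\Phi)^{-1}$ is a single-valued Lipschitz map on all of $V^*$.*

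## 3. The state system and the energy gap

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain, $V=H_0^1(\Omega)$ and $H=L^2(\Omega)$. Let $k$ be the norm of the compact embedding $V\subset H$, and let $U$ be a reflexive Banach space. We write $\langle\cdot,\cdot\rangle$ for duality pairings, $(\cdot,\cdot)$ for the inner product of $H$, and $\rightharpoonup$ for weak convergence. The following hypotheses hold throughout.

**H(J)** $J:H\to\mathbb R$ is continuous, and $J+\frac m2\|\cdot\|_H^2$ is convex for some $m\ge0$.

**H(A)** $A\in\mathcal L(V,V^*)$ and $\langle Av,v\rangle\ge c_2\|v\|_V^2$, where $\kappa:=c_2-mk^2>0$.

**H(B)** $B:U\to V^*$ is linear and compact, and $f\in V^*$.

**H(φ), H(h)** $\varphi$ and $h$ are proper, convex and lower semicontinuous on $V$ and $U$, respectively.

**H(g)** $g:H\to\mathbb R$ is Lipschitz on bounded sets.

These are implied by the hypotheses of [1, Theorem 4.6]. There $J(v)=\int_\Omega\int_0^{v(x)}\beta(x,s)\,ds\,dx$, where $\beta$ has linear growth and $\beta(x,s)+ms$ is essentially nondecreasing in $s$.

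Put $T=\overline\partial J+\partial\varphi$ and $\Phi=J+\frac m2\|\cdot\|_H^2+\varphi$, so that $T(y)=\partial\Phi(y)-my$. Then (1.2) is the inequality

$$\langle Ay-my-f-Bu,v-y\rangle+\Phi(v)-\Phi(y)\ge0\qquad\forall\,v\in V. \tag{3.1}$$

By Lemma 2.2 it has a unique solution $S(u)$, and $S:U\to V$ is Lipschitz.

Let $A_0=\frac12(A+A^*)$ and $A_1=\frac12(A-A^*)$, and define the energy

$$E(v)=\tfrac12\langle Av,v\rangle+J(v)+\varphi(v).$$

Then $E-\frac\kappa2\|\cdot\|_V^2$ is convex and $\partial E=A_0+T$. By Lemma 2.2, the convex conjugate $E^*$ is of class $C^1$ on $V^*$, with $\nabla E^*=(A_0+T)^{-1}$. The *gap* is

$$D(y,u)=E(y)+E^*(F-A_1y)-\langle F,y\rangle,\qquad F=f+Bu. \tag{3.2}$$

For symmetric $A$, it is the value of $E-\langle F,\cdot\rangle$ at $y$ minus the minimum of this functional.

**Lemma 3.1.** *The gap is sequentially weakly lower semicontinuous, and*

$$D(S(u),u)=0,\qquad D(y,u)\ge\tfrac\kappa2\|y-S(u)\|_V^2. \tag{3.3}$$

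*It is convex in each variable. For $y\in\operatorname{dom}E$ and $v=\nabla E^*(F-A_1y)$,*

$$\partial_yD=A_0y+A_1v+T(y)-F,\qquad\nabla_uD=B^*(v-y). \tag{3.4}$$

*Proof.* The first two terms of (3.2) are convex and lower semicontinuous in $(y,u)$. The third is affine in each variable, and sequentially weakly continuous because $B$ is compact. The sum rule and $A_1^*=-A_1$ give (3.4).

The state $s=S(u)$ satisfies $F-A_1s\in\partial E(s)$, so $D(s,u)=0$ by Fenchel's equality. Finally, $E^*(F-A_1y)\ge\langle F-A_1y,s\rangle-E(s)$. Together with the skew-symmetry of $A_1$ and strong convexity, this yields

$$D(y,u)\ge E(y)-E(s)-\langle F-A_1s,y-s\rangle\ge\tfrac\kappa2\|y-s\|_V^2.\qquad\square$$

## 4. Approximation and the abstract optimality system

Fix a *locally optimal pair* $(y^*,u^*)$. This means that $y^*=S(u^*)$, that $G^*:=G(y^*,u^*)$ is finite, and that for some $r>0$ we have $G(S(u),u)\ge G^*$ whenever $\|u-u^*\|_U\le r$.

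We may assume that $g$ is Lipschitz on all of $H$, with constant $L$. Indeed, compose $g$ with the projection onto a ball of $H$ whose interior contains the states of all these controls. Set

$$\hat h(u)=h(u)+\|u-u^*\|_U^2\quad\text{if }\|u-u^*\|_U\le r,\qquad\hat h(u)=+\infty\quad\text{otherwise}.$$

The convex functions $h$ and $\hat h$ have the same directional derivatives at $u^*$, so $\partial\hat h(u^*)=\partial h(u^*)$. Consider

$$G_n(y,u)=g(y)+\hat h(u)+nD(y,u),\qquad n\in\mathbb N.$$

**Lemma 4.1.** *$G_n$ has a minimizer $(y_n,u_n)$ on $V\times U$, and $(y_n,u_n)\to(y^*,u^*)$ strongly.*

*Proof.* Write $d=\|y-S(u)\|_V$. By local optimality and (3.3),

$$G_n(y,u)\ge G^*+\|u-u^*\|_U^2-kLd+\tfrac{n\kappa}2d^2.$$

On the set $\{G_n\le G^*\}$, which contains $(y^*,u^*)$, we therefore have $d\le2kL/(n\kappa)$ and $\|u-u^*\|_U^2\le kLd$. So this set is bounded and shrinks to $(y^*,u^*)$. Since $V\subset H$ is compact, $G_n$ is sequentially weakly lower semicontinuous, and its minimum is attained. □

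Define

$$F_n=f+Bu_n,\qquad v_n=\nabla E^*(F_n-A_1y_n),\qquad p_n=n(v_n-y_n).$$

**Theorem 4.2.** *Assume the hypotheses of Section 3, and let $(y^*,u^*)$ be locally optimal. There are $w_n\in\overline\partial g(y_n)$, $\eta_n\in T(v_n)$ and $\eta_n'\in T(y_n)$ with*

$$A_0v_n+A_1y_n+\eta_n=F_n,\qquad A_0y_n+A_1v_n+\eta_n'=F_n-\frac{w_n}n. \tag{4.1}$$

*Moreover, $v_n\to y^*$ in $V$. Along a subsequence, $p_n\rightharpoonup p^*$ in $V$, $w_n\rightharpoonup w$ in $H$, $n(\eta_n-\eta_n')\rightharpoonup\zeta$ in $V^*$, and*

$$\begin{cases}A^*p^*+\zeta=w\in\overline\partial g(y^*),\\ B^*p^*+\partial h(u^*)\ni0,\\ Ay^*+\overline\partial J(y^*)+\partial\varphi(y^*)\ni f+Bu^*.\end{cases} \tag{4.2}$$

*Proof.* The first equation in (4.1) is the definition of $v_n$. The second follows from (3.4) and Lemma 2.1, applied in $H$ to $g+nD(\cdot,u_n)$, with $D(\cdot,u_n)=+\infty$ outside $V$. Subtracting the two equations, and using minimality in $u$ with (3.4), we get

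$$A^*p_n+n(\eta_n-\eta_n')=w_n,\qquad B^*p_n+\partial\hat h(u_n)\ni0. \tag{4.3}$$

Test the first relation with $p_n$. Since $T+m$ is monotone and $\|w_n\|_H\le L$, this gives $\kappa\|p_n\|_V\le kL$. Hence $v_n=y_n+p_n/n\to y^*$, and the weak limits exist along a subsequence. Closedness of the graphs of $\overline\partial g$ and $\partial\hat h$ turns (4.3) into the first two lines of (4.2). The third is the state system. □

## 5. The obstacle problem with a nonmonotone perturbation

We now take $J(v)=\int_\Omega\int_0^{v(x)}\beta(x,s)\,ds\,dx$ and $\varphi=I_K$, the indicator function of $K=\{v\in V:v\ge\psi\}$. We write $\beta(v)$ for $\beta(\cdot,v(\cdot))$ and assume the following.

**(h1)** $\beta$ is measurable in $x$ and locally Lipschitz in $s$. For a.e. $x$, all $s$ and all $\xi\in\overline\partial\beta(x,s)$, we have $|\beta(x,s)|\le C(1+|s|)$ and $-m\le\xi\le C(1+|s|)$.

**(h2)** $Ay=-\operatorname{div}(M\nabla y)+a_0y$ satisfies H(A), where $a_0\ge0$ is constant and $M(x)$ is bounded, measurable, symmetric and positive definite.

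**(h3)** $B\in\mathcal L(U,H)$, $f\in H$, $\psi\in H^1(\Omega)$, $\psi\le0$ on $\partial\Omega$, and $A\psi\in H$.

These cover the setting of [1, Theorem 5.4], where $\partial\Omega$ is smooth, $M$ is $C^1$ and $\psi\in H^2(\Omega)$. The conditions $c_2>mk^2$ and $A^*=A$ are used there as well. They imply H(J) and H(B), and $\overline\partial J(v)=\{\beta(v)\}$.

**Lemma 5.1.** *Let $F\in H$ and $Ay+\beta(y)+\partial I_K(y)\ni F$. Then $\lambda:=Ay+\beta(y)-F$ belongs to $H$, $\lambda\ge0$, and $\lambda(y-\psi)=0$ a.e.*

*Proof.* Put $\sigma=(A\psi+\beta(\psi)-F)^+\in H$. Let $\tilde y$ solve the same inclusion with $I_K$ replaced by the convex function $v\mapsto\int_\Omega\sigma(\psi-v)^+dx$. Then $\tilde\lambda=A\tilde y+\beta(\tilde y)-F$ satisfies $0\le\tilde\lambda\le\sigma$, equals $\sigma$ where $\tilde y<\psi$, and vanishes where $\tilde y>\psi$. For $e=(\psi-\tilde y)^+\in V$ we obtain

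$$\kappa\|e\|_V^2\le\langle A(\psi-\tilde y)+\beta(\psi)-\beta(\tilde y),e\rangle=(A\psi+\beta(\psi)-F-\sigma,e)\le0.$$

Thus $\tilde y\in K$ and $\tilde\lambda(\tilde y-\psi)=0$, so $-\tilde\lambda\in\partial I_K(\tilde y)$. By uniqueness, $\tilde y=y$. □

**Lemma 5.2.** *Let $p\in V$ and $q,b\in H$ satisfy $Ap+q=b$ and $qp\ge0$ a.e. Then*

$$\int_\Omega|q\phi|\,dx\le C(\|p\|_V+\|b\|_H)\|\phi\|_{H^1}\qquad\forall\,\phi\in H^1(\Omega).$$

*Proof.* We may assume $\phi\ge0$. Write $[a]=\max\{-\phi,\min\{a,\phi\}\}$. For $\chi\in C_c^\infty(\Omega)$ and $t>0$, let $e=[\chi+p/t]\in V$. The difference $e-[\chi]$ is pointwise a nonnegative multiple of $p$, so $q[\chi]\le qe$.

At almost every point, $\nabla e$ equals $\pm\nabla\phi$ or $\nabla\chi+\nabla p/t$. In the latter case Young's inequality gives $M\nabla p\cdot\nabla e\ge-\frac t4M\nabla\chi\cdot\nabla\chi$. Since $|e|\le\phi$,

$$(q,[\chi])\le(b,e)-\langle Ap,e\rangle\le C(\|p\|_V+\|b\|_H)\|\phi\|_{H^1}+Ct\|\nabla\chi\|_H^2.$$

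Let $t\to0$, and then let $\chi\to\phi\operatorname{sgn}q$ in $H$. □

Let $W=H^1(\Omega)+L^\infty(\Omega)$. Elements of $W^*$ act continuously on both $V$ and $L^\infty(\Omega)$. We say that $Ap=\ell$ holds in $V^*\cap(L^\infty(\Omega))^*$ if $\ell\in W^*$ and $Ap$ is its restriction to $V$. We then denote the extension $\ell$ by $Ap$ too.

**Theorem 5.3.** *Assume (h1)–(h3), H(g) and H(h), and let $(y^*,u^*)$ be locally optimal. Then $\lambda^*:=Ay^*+\beta(y^*)-f-Bu^*$ belongs to $H$. There exist $p^*\in V$, $\xi\in H$, $w\in\overline\partial g(y^*)$ and $z\in W^*$ such that $\xi p^*\in W^*$ and*

$$\begin{cases}Ap^*+\xi p^*+z=w&\text{in }V^*\cap(L^\infty(\Omega))^*,\\ p^*\lambda^*=0&\text{a.e. in }\Omega,\\ B^*p^*+\partial h(u^*)\ni0&\text{in }U^*,\\ y^*\ge\psi,\quad\lambda^*\ge0,\quad(y^*-\psi)\lambda^*=0&\text{a.e. in }\Omega,\\ \xi(x)\in\overline\partial\beta(x,y^*(x))&\text{a.e. in }\Omega.\end{cases} \tag{5.1}$$

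*Moreover, in every dimension $N$,*

$$\langle z,(y^*-\psi)\phi\rangle=0\quad\text{for all }\phi\in L^\infty(\Omega)\text{ with }(y^*-\psi)\phi\in W, \tag{5.2}$$

$$\langle Ap^*,p^*\rangle+\int_\Omega\xi(p^*)^2dx-(w,p^*)\le0. \tag{5.3}$$

*Proof.* Take the sequences of Theorem 4.2. That theorem gives $w\in\overline\partial g(y^*)$ and the third line of (5.1). Lemma 5.1 gives $\lambda^*\in H$ and the fourth line.

As $A_1=0$, (4.1) says that $v_n$ and $y_n$ solve the obstacle problem with right-hand sides in $H$. By Lemma 5.1 there are nonnegative $\lambda_n,\mu_n\in H$ with

$$\begin{aligned}Av_n+\beta(v_n)-\lambda_n&=F_n,&\lambda_n(v_n-\psi)&=0,\\ Ay_n+\beta(y_n)-\mu_n&=F_n-w_n/n,\qquad&\mu_n(y_n-\psi)&=0.\end{aligned} \tag{5.4}$$

Let $z_n=n(\mu_n-\lambda_n)$. Let $\xi_n(x)$ be the slope of $\beta(x,\cdot)$ between $v_n(x)$ and $y_n(x)$. Where these coincide, use the slope between $v_n(x)$ and $v_n(x)+1/n$.

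After passing to a subsequence, we have the following four properties:

$$v_n\to y^*\text{ and }p_n\rightharpoonup p^*\text{ in }V,\qquad w_n\rightharpoonup w\text{ in }H,\qquad\lambda_n\to\lambda^*\text{ in }V^*; \tag{5.5}$$

$$\xi_n\ge-m,\qquad\xi_n\rightharpoonup\xi\text{ in }H,\qquad\operatorname{dist}\big(\xi_n(x),\overline\partial\beta(x,y^*(x))\big)\to0\ \text{ a.e.}; \tag{5.6}$$

$$Ap_n+\xi_np_n+z_n=w_n,\qquad\xi_np_n,\,z_n\in H,\qquad z_np_n\ge0; \tag{5.7}$$

$$\|\lambda_np_n\|_{L^1}+\|z_n(v_n-\psi)\|_{L^1}\to0. \tag{5.8}$$

Indeed, (5.5) follows from Theorem 4.2 and (5.4). For (5.6), arrange that $v_n,y_n\to y^*$ a.e., and use (2.1) and the bound $-m\le\xi_n\le C(1+|v_n|+|y_n|)$. The equation in (5.7) is $n$ times the difference of the equations in (5.4).

The complementarity relations in (5.4) give

$$\mu_np_n=n\mu_n(v_n-\psi)=z_n(v_n-\psi)\ge0,\qquad\lambda_np_n=-n\lambda_n(y_n-\psi)\le0.$$

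Subtracting, we arrive at the identity

$$|z_n(v_n-\psi)|+|\lambda_np_n|=\frac1n\,z_np_n\quad\text{a.e. in }\Omega. \tag{5.9}$$

Thus $z_np_n\ge0$. Testing the equation in (5.7) with $p_n$ gives $(z_n,p_n)\le(w_n,p_n)\le C$, so (5.9) implies (5.8).

The remaining conclusions are deduced from (5.5)–(5.8) alone, in three claims. Note that $p_n\to p^*$ in $H$.

*Claim 1: The first and last lines of (5.1) hold, with $z$ a weak star cluster point of $(z_n)$ in $W^*$.*

By Mazur's lemma, convex combinations of the tails of $(\xi_n)$ converge to $\xi$ a.e. Since $\overline\partial\beta(x,y^*(x))$ is a closed interval, (5.6) gives the last line.

Apply Lemma 5.2 with $q=z_n+(\xi_n+m)p_n$ and $b=w_n+mp_n$. The two summands of $q$ never have opposite signs, so

$$\int_\Omega(|z_n|+|\xi_np_n|)\,|\phi|\,dx\le C\|\phi\|_{H^1}\qquad\forall\,\phi\in H^1(\Omega). \tag{5.10}$$

The choice $\phi=1$ gives a bound in $L^1(\Omega)$. Hence $(z_n)$ is bounded in $W^*$ and has a weak star cluster point $z$.

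Also $\xi_np_n\rightharpoonup\xi p^*$ in $L^1(\Omega)$. Therefore $\xi p^*$ inherits the bound (5.10), first for bounded $\phi$ and then, by truncation, for all $\phi$. So $\xi p^*\in W^*$. Passing to the limit in (5.7) against test functions in $C_c^\infty(\Omega)$, which are dense in $V$, gives the first line.

*Claim 2: $p^*\lambda^*=0$ a.e., and (5.2) holds.*

The sequence $|p_n|$ is bounded in $V$ and tends to $|p^*|$ in $H$, hence weakly in $V$. By (5.5) and (5.8),

$$(\lambda^*,|p^*|)=\lim_{n\to\infty}\langle\lambda_n,|p_n|\rangle=0.$$

As $\lambda^*\ge0$, the first assertion follows. For the second, (5.10) with $\phi=v_n-y^*$ gives

$$\|z_n(y^*-\psi)\|_{L^1}\le\|z_n(v_n-\psi)\|_{L^1}+C\|v_n-y^*\|_V\to0.$$

*Claim 3: (5.3) holds.*

Test (5.7) with $p_n$. For every $t>0$,

$$\langle Ap_n,p_n\rangle+\int_\Omega(\xi_n+m)\min\{p_n^2,t\}\,dx\le(w_n,p_n)+m\|p_n\|_H^2.$$

The first term is weakly lower semicontinuous, and $\min\{p_n^2,t\}$ converges strongly in $H$. Let $n\to\infty$ and then $t\to\infty$. Monotone convergence shows that $\xi(p^*)^2$ is integrable and gives (5.3). □

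**Remark 5.4.** System (5.1) contains system (5.9) of [1], since its fourth line includes the state equation on $\{y^*>\psi\}$. Inequality (5.3) is (5.11) of [1]. Every $\phi\in C^1(\overline\Omega)$ is admissible in (5.2), so

$$\langle Ap^*+\xi p^*-w,(y^*-\psi)\phi\rangle=0,$$

which is (5.12) of [1].

If $N\le3$ and the data are as smooth as in [1], then $Ay^*\in H$ implies $y^*-\psi\in H^2(\Omega)\subset C(\overline\Omega)$. Every $\phi\in L^\infty(\Omega)$ is then admissible, and $(Ap^*+\xi p^*-w)(y^*-\psi)=0$. In particular, $Ap^*+\xi p^*=w$ holds a.e. on the open set $\{y^*>\psi\}$. This is (5.10) of [1].

## 6. The multipliers obtained by smoothing

The optimality systems are now proved. We show here that they also hold for the particular multipliers named in [1], under the additional assumptions made there.

Let $(y^*,u^*)$ be globally optimal, and let $g$ have an affine minorant. Let $J$ be the integral functional described in Section 3, with $|\beta(x,s)-\beta(x,\tau)|\le c_0$ for $|s-\tau|\le\varepsilon_0$. For small $\varepsilon$, the smoothed data are as follows.

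- $J_\varepsilon$ is defined by the mollification $\beta_\varepsilon$ of $\beta$ in $s$. Thus $-m\le\dot\beta_\varepsilon\le C/\varepsilon$, and $J_\varepsilon\to J$ uniformly on bounded subsets of $H$.
- $g_\varepsilon(v)$ is the mollifier average of $g$ over the $\varepsilon$-ball about $P_\varepsilon v$ in the range of $P_\varepsilon$. Here the $P_\varepsilon$ are finite rank orthogonal projections of $H$ tending strongly to the identity. The $g_\varepsilon$ are smooth, uniformly Lipschitz on bounded sets, and bounded below by $-C(1+\|\cdot\|_H)$. Also $g_\varepsilon(v_\varepsilon)\to g(v)$ if $v_\varepsilon\to v$ in $H$.
- $\varphi_\varepsilon$ and $h_\varepsilon$ are convex, of class $C^2$, and bounded below by $-C(1+\|\cdot\|)$. They converge pointwise to $\varphi$ and $h$. If $v_\varepsilon\rightharpoonup v$, then $\liminf\varphi_\varepsilon(v_\varepsilon)\ge\varphi(v)$, and likewise for $h_\varepsilon$.

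Put $T_\varepsilon=\nabla J_\varepsilon+\nabla\varphi_\varepsilon$. Let $(y_\varepsilon,u_\varepsilon)$ minimize $g_\varepsilon(y)+h_\varepsilon(u)+\frac12\|u-u^*\|_U^2$ subject to $Ay+T_\varepsilon(y)=f+Bu$. Let $R$ be the duality map of $U$.

**Proposition 6.1.** *We have $u_\varepsilon\to u^*$ and $y_\varepsilon\rightharpoonup y^*$, and there is $p_\varepsilon\in V$ with*

$$A^*p_\varepsilon+T_\varepsilon'(y_\varepsilon)p_\varepsilon=\nabla g_\varepsilon(y_\varepsilon),\qquad B^*p_\varepsilon+\nabla h_\varepsilon(u_\varepsilon)+R(u_\varepsilon-u^*)\ni0. \tag{6.1}$$

*Along a subsequence, $p_\varepsilon\rightharpoonup p^*$, $T_\varepsilon'(y_\varepsilon)p_\varepsilon\rightharpoonup\zeta$ and $\nabla g_\varepsilon(y_\varepsilon)\rightharpoonup w$. These limits satisfy (4.2).*

*Proof.* The smoothed state $S_\varepsilon(u)$ satisfies (3.1) with $\Phi_\varepsilon=J_\varepsilon+\frac m2\|\cdot\|_H^2+\varphi_\varepsilon$. This function has the lower bound and convergence properties listed for $\varphi_\varepsilon$, with limit $\Phi$. Taking $v=y^*$ gives $\|S_\varepsilon(u)\|_V\le C(1+\|u\|_U)$. Passing to the limit in (3.1) shows that $u'_\varepsilon\rightharpoonup u$ implies $S_\varepsilon(u'_\varepsilon)\rightharpoonup S(u)$.

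Comparison with the control $u^*$ now gives

$$\limsup_{\varepsilon\to0}\Big(g_\varepsilon(y_\varepsilon)+h_\varepsilon(u_\varepsilon)+\tfrac12\|u_\varepsilon-u^*\|_U^2\Big)\le G^*.$$

So $u_\varepsilon$ is bounded. Along any subsequence with weak limit $u$, the sum of the first two terms has lower limit at least $G(S(u),u)\ge G^*$. Hence $u_\varepsilon\to u^*$ and $y_\varepsilon\rightharpoonup y^*$.

For fixed $\varepsilon$, apply Theorem 4.2 to the smoothed problem, and call its adjoint state $p_\varepsilon$. The operator $T_\varepsilon'(a)$ is symmetric, and $a\mapsto T_\varepsilon'(a)v$ is continuous for each $v\in V$. Therefore

$$\langle n(\eta_n-\eta_n'),v\rangle=\int_0^1\langle T_\varepsilon'(y_n+tp_n/n)v,p_n\rangle\,dt\to\langle T_\varepsilon'(y_\varepsilon)p_\varepsilon,v\rangle.$$

This proves (6.1). Testing with $p_\varepsilon$ gives $\kappa\|p_\varepsilon\|_V\le k\|\nabla g_\varepsilon(y_\varepsilon)\|_H\le C$, so the weak limits exist along a subsequence.

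By Fatou's lemma,

$$(\nabla g_\varepsilon(y_\varepsilon),v)\le\sup\{g^0(a;P_\varepsilon v):\|a-P_\varepsilon y_\varepsilon\|_H\le\varepsilon\}.$$

Upper semicontinuity of $g^0$ gives $w\in\overline\partial g(y^*)$. Passing to the limit in the subgradient inequality for $h_\varepsilon$ at $u_\varepsilon$ gives $-B^*p^*\in\partial h(u^*)$. □

For the obstacle problem, [1] uses the standard mollifier $\rho$ and

$$\alpha_\varepsilon(s)=-\frac1\varepsilon\int_{\mathbb R}\big((s-\varepsilon^2\tau)^--\varepsilon^2\tau^-\big)\rho(\tau)\,d\tau.$$

From this formula and $\dot\alpha_\varepsilon(s)=\varepsilon^{-1}\int_{s/\varepsilon^2}^\infty\rho\,d\tau\ge0$, we read off

$$\Big|\alpha_\varepsilon(s)+\frac{s^-}\varepsilon\Big|\le2\varepsilon,\qquad|s\dot\alpha_\varepsilon(s)|\le\frac{s^-}\varepsilon+\varepsilon,\qquad\dot\alpha_\varepsilon(s)\ge\frac1{2\varepsilon}\ \text{ for }s\le0. \tag{6.2}$$

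By the first bound, $\varphi_\varepsilon(v)=\int_\Omega\int_0^{v-\psi}\alpha_\varepsilon(s)\,ds\,dx$ has the properties required above.

**Proposition 6.2.** *Assume also (h1)–(h3), and take this $\varphi_\varepsilon$. Then the conclusions of Theorem 5.3 hold for $p^*$ and $w$ from Proposition 6.1, with $z$ a weak star cluster point of $z_\varepsilon=\dot\alpha_\varepsilon(y_\varepsilon-\psi)p_\varepsilon$ in $W^*$.*

*Proof.* It suffices to verify (5.5)–(5.8), along a subsequence, for $z_\varepsilon$ and

$$v_\varepsilon=y_\varepsilon,\qquad\lambda_\varepsilon=-\alpha_\varepsilon(y_\varepsilon-\psi),\qquad\xi_\varepsilon=\dot\beta_\varepsilon(y_\varepsilon),\qquad w_\varepsilon=\nabla g_\varepsilon(y_\varepsilon).$$

Property (5.7) follows from (6.1). Property (5.6) holds because $\xi_\varepsilon(x)$ is an average of derivatives of $\beta(x,\cdot)$ at points within $\varepsilon$ of $y_\varepsilon(x)$.

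Let $d_\varepsilon=(y_\varepsilon-\psi)^-$. Test the smoothed state equation with $y_\varepsilon-y^*\rightharpoonup0$. By (6.2) and $d_\varepsilon(y^*-y_\varepsilon)\ge d_\varepsilon^2$,

$$c_2\|y_\varepsilon-y^*\|_V^2+\frac{\|d_\varepsilon\|_H^2}\varepsilon\le\langle f+Bu_\varepsilon-Ay^*-\beta_\varepsilon(y_\varepsilon),y_\varepsilon-y^*\rangle+C\varepsilon\to0.$$

This and the state equation give (5.5). Finally, $|\lambda_\varepsilon p_\varepsilon|$ and $|z_\varepsilon(y_\varepsilon-\psi)|$ are both at most $(d_\varepsilon/\varepsilon+2\varepsilon)|p_\varepsilon|$. By (6.2) and the bound $(z_\varepsilon,p_\varepsilon)\le(w_\varepsilon,p_\varepsilon)\le C$,

$$\frac1\varepsilon\int_\Omega d_\varepsilon|p_\varepsilon|\,dx\le\Big(\frac{\|d_\varepsilon\|_H^2}\varepsilon\Big)^{1/2}\big(2(z_\varepsilon,p_\varepsilon)\big)^{1/2}\to0.$$

This proves (5.8). □

**Remark 6.3.** In [1], $z$ is called the weak star limit of $z_\varepsilon$ in $(L^\infty(\Omega))^*$. We read this as a limit along a subnet, which is what the $L^1$ bound used there provides. In $V^*$, our $z$ is the weak limit of a subsequence.
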